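# Pairwise Cooperation Makes Flow-Based Network Creation (Almost) Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Flow-Based Network Creation Games of Echzell, Friedrich, Lenzner and Melnichenko, each of $n$ agents spends the same integer budget $k<n$ on links to maximize its minimum or average flow to the other agents. Nash equilibria can lose almost half of the optimal social utility. We ask how many agents must cooperate to avoid this loss.

Two are enough, exactly in one game and asymptotically in the other. In the minimum flow game, a network is stable against coalitions of at most two agents if and only if it is socially optimal. In the average flow game, every such network achieves a $1-4/n$ fraction of the optimum. For $k=n-1$ the order $1/n$ cannot be improved, even by allowing all coalitions of size less than $(n-1)/3$. The remaining loss is caused by ties: it vanishes if an indifferent agent is willing to help its partner.

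## 1 Introduction

Decentralized networks are built by agents who pursue their own goals. Echzell et al. [4] modeled agents who want bandwidth. With a budget of $k$ per agent, a planner can give every pair of nodes a flow of $2k$, while a Nash equilibrium may give most pairs only about $k$.

The reason is specific to flows. An agent's flow is bounded by its degree. Once its budget is spent, only other agents can raise that degree. Two agents of low degree can escape by pointing links at each other, but they must take these links away from somewhere else. This may weaken a cut on which they depend, and such a cut can involve the whole network. It is therefore natural to ask: *how large must coalitions be to make equilibria efficient?*

One might expect the loss to shrink gradually with the coalition size. We show that almost all of it disappears in the step from one agent to two.

### 1.1 Model and Notation

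We use the model of [4] and view a link of capacity $c$ as $c$ parallel edges. There is a set $V$ of $n$ agents and an integer budget $1\le k<n$. Each agent $v$ buys at most $k$ edges $(v,w)$ with $w\ne v$. We call $v$ the *owner* and $w$ the *head*. Flow can use an edge in either direction.

For disjoint sets $X,Y$, let $d(X,Y)$ be the number of edges between them, and let $d(X)=d(X,V\setminus X)$. Thus $d(v)$ is the degree of $v$. A *$v$-$w$ cut* is a set $X$ containing $v$ but not $w$, and its value is $d(X)$. The minimum value is the flow $\lambda(v,w)$. The minimum over all pairs in the network $G$ is $\lambda(G)$.

- In the **avg-flowNCG**, agent $v$ has utility $U(v)/(n-1)$, where $U(v)=\sum_{u\neq v}\lambda(v,u)$. The social utility is the average of $\lambda$ over all pairs.
- In the **min-flowNCG**, agent $v$ first maximizes $\lambda(G)$ and then the number of its *well-connected* nodes, those $u$ with $\lambda(v,u)>\lambda(G)$. The social utility is $\lambda(G)$.

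A network is a *$q$-strong equilibrium* ($q$-SE) if no coalition of at most $q$ agents can change its strategies so that every member strictly gains. The 1-SE are the Nash equilibria. The ratios of the optimal social utility to that of the worst and the best $q$-SE are $\mathrm{PoA}_q$ and $\mathrm{PoS}_q$. A network is *2-super-strong* if no coalition of at most two agents has a deviation in which some member gains and no member loses.

We use the following standard relations (see [11]):

$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{1}$$

$$d(X)+d(Y)=d(X\setminus Y)+d(Y\setminus X)+2d\big(X\cap Y,\,V\setminus(X\cup Y)\big),\tag{2}$$

$$d(X)+d(Y)+d(Z)\ge d(X\cap Y\cap Z)+d(X\setminus(Y\cup Z))+d(Y\setminus(X\cup Z))+d(Z\setminus(X\cup Y)).\tag{3}$$

By (1), minimum $v$-$w$ cuts are closed under union and intersection. Also by (1), if $Y$ is a minimum $a$-$w$ cut and $Q$ is any $a$-$u$ cut, then

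$$d(Q)\ge\lambda(a,u)+d(Q\cup Y)-\lambda(a,w).\tag{4}$$

Since $\lambda(x,z)\ge\min\{\lambda(x,y),\lambda(y,z)\}$, the relation "$x=y$ or $\lambda(x,y)\ge j$" partitions $V$ into *$j$-classes*. A set *splits* $C$ if it contains some but not all nodes of $C$. A nonempty set $A\ne V$ is *extreme* if $d(A')>d(A)$ for all nonempty $A'\subsetneq A$. An extreme set with at least two nodes spans an edge.

### 1.2 Related Work

Network Creation Games were introduced by Fabrikant et al. [5]. For the flow-based games, Echzell et al. [4] showed that the optimal social utility is $2k$. They proved that $\mathrm{PoA}_1$ equals $2k/(k+1)$ in the min-flowNCG and lies between $2k/(k+1)$ and $2$ in the avg-flowNCG. We know of no earlier work on coalitions in these games.

The $q$-strong Price of Anarchy is due to Andelman, Feldman and Mansour [1]. Cooperation among distance-minimizing agents is studied in [1, 3, 10]. Closest to our question is the work of Friedrich et al. [7] on bilateral network creation. On trees, coalitions of three give a constant Price of Anarchy there, while coalitions of two do not. On arbitrarily weighted host graphs, even unrestricted cooperation does not improve it [8]. The treatment of ties in super-strong equilibria follows that of pairwise stability [9].

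Our main tool is splitting-off, due to Lovász [11] and Mader [12]. *Splitting off* two edges $sx,sy$ replaces them by $xy$, which is discarded if $x=y$. The pair is *splittable* if this preserves $\lambda$ between all nodes other than $s$. We use Frank's strengthening of Mader's theorem.

**Theorem (Frank [6]).** *Let $s$ be a node of a connected multigraph with $d(s)\neq3$ and no incident bridge. Then there are $\lfloor d(s)/2\rfloor$ pairwise disjoint splittable pairs of edges at $s$.*

Extreme sets and our uncrossing techniques come from connectivity augmentation [2, 13]. The new difficulties here are that an edge can be moved only by its owner and that every participating agent must gain.

### 1.3 Our Contribution

We show that if two agents cannot improve, then the nodes of degree above $2k$ lie behind small cuts (Theorem 6). In the min-flowNCG such nodes cannot exist at all. In the avg-flowNCG they can, but their total excess degree is at most $2k$, regardless of $n$. Table 1 lists the consequences.

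| | min-flowNCG | avg-flowNCG |
|---|---|---|
| $\mathrm{PoA}_1$ [4] | $\frac{2k}{k+1}$ | between $\frac{2k}{k+1}$ and $2$ |
| $\mathrm{PoS}_q$, all $q$ | $1$ (Thm. 8) | $1$ (Thm. 8) |
| $\mathrm{PoA}_q$, $q\ge2$ | $1$ (Thm. 9) | $\le1+\frac4{n-4}$ for $n\ge5$ (Thm. 12) |
| | | $\ge1+\frac1{2n-3}$ for $k=n-1$, $q<\frac k3$ (Thm. 10) |
| 2-super-strong networks | the optima (Thm. 9) | the optima (Thm. 13) |

*Table 1: Overview of the results.*

Our upper bounds use only deviations in which each agent buys or redirects at most one edge. They therefore also hold for agents restricted to such moves, which can be found in polynomial time by enumeration.

## 2 Social Optimum

We need a version of the bound $2k$ from [4] for individual agents.

**Theorem 1.** *In every network, $U(v)\le2k(n-1)$ for each agent $v$. Equality for one agent implies $\lambda(G)\ge2k$. If $\lambda(G)\ge2k$, then all flows equal $2k$ and every node is the head of exactly $k$ edges.*

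*Proof.* We have $U(v)\le(n-1)d(v)$ and $U(v)\le\sum_{u\ne v}d(u)\le2nk-d(v)$. So $U(v)\ge2k(n-1)$ forces $d(v)=2k$ and $\lambda(v,u)=2k$ for all $u$. This proves the first two claims. If $\lambda(G)\ge2k$, then all degrees are at least $2k$ and sum to at most $2nk$. Hence all degrees equal $2k$ and all budgets are spent. ∎

A directed Hamiltonian cycle with every edge taken $k$ times has $\lambda(G)=2k$. Thus, in both games, the optimal networks are exactly those with $\lambda(G)=2k$.

## 3 Structural Properties of Equilibria

Throughout this section, **$G$ is a 2-SE of either game with $t:=\lambda(G)<2k$**. We write $\lambda'$ for the flows after a deviation.

Let $\tau=\infty$ in the avg-flowNCG and $\tau=t+1$ in the min-flowNCG. A deviation is *safe* for $v$ if $\lambda'(v,u)\ge\min\{\lambda(v,u),\tau\}$ for all $u$. In both games, $v$ strictly gains from a safe deviation that raises some flow $\lambda(v,u)<\tau$.

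**Lemma 2.** *No deviation of agents $a,b$ (possibly equal) is safe for both and leaves $b$ with unused budget. In particular, every agent owns $k$ edges.*

*Proof.* Suppose there is such a deviation. If $a\ne b$ and $\lambda(a,b)=t$, let $b$ also buy $(b,a)$. Then both gain. Otherwise choose $z$ with $\lambda(b,z)=t$. Since $a=b$ or $\lambda(a,b)>t$, we also have $\lambda(a,z)=t$. If $b$ additionally buys $(b,z)$, both agents get a flow of at least $t+1$ to $z$, and both gain. ∎

An edge *enters* $X$ if its head is in $X$ and its owner is not. Let $\mathrm{in}(X)$ count these edges. Since all budgets are spent,

$$\sigma(X):=\sum_{v\in X}(d(v)-2k)=2\,\mathrm{in}(X)-d(X).$$

**Lemma 3.** *For every edge $(a,w)$, the largest minimum $a$-$w$ cut $Y$ contains all $z$ with $\lambda(a,z)<\lambda(a,w)$.*

*Proof.* We have $\lambda(a,w)\le\tau$, as otherwise deleting the edge is safe. Suppose $z\notin Y$ and $\lambda(a,z)<\lambda(a,w)$. Let $a$ redirect the edge to $z$.

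A set $Q\ni a$ loses one unit if $z\in Q$ and $w\notin Q$, and loses nothing otherwise. In the first case $d(Q\cup Y)>\lambda(a,w)$ by the maximality of $Y$. So the move is safe by (4). An $a$-$z$ cut gains one unit if it contains $w$, and has value at least $\lambda(a,w)$ otherwise. Hence $\lambda(a,z)$ rises and $a$ gains, a contradiction. ∎

The next lemma adapts an exchange argument from [4, Theorems 4 and 12].

**Lemma 4.**

*(a) In the avg-flowNCG, there are no two disjoint extreme sets with at least two nodes each. In the min-flowNCG, there are no two such sets of value $t$.*

*(b) In both games, $t$ equals the minimum degree and $t\ge2$.*

*Proof.* (a) Let $A,B$ be such sets with $|A|\le|B|$. Take an edge $(a,a')$ inside $A$ and let $a$ redirect it to some $b\in B$. With $[\cdot]$ denoting an indicator, the value of a set $Q\ni a$ changes by $1-[a'\notin Q]-[b\in Q]$.

By (1), if $Q$ splits an extreme set, then adding that set to $Q$ strictly lowers $d(Q)$, and so does removing it. Hence an $a$-$u$ cut $Q$ satisfies

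- $d(Q)\ge\lambda(a,u)+[a'\notin Q]$ if $u\notin A$;
- $d(Q)\ge\lambda(a,u)+[a'\notin Q]+[b\in Q]$ if $u\in B$.

So $a$ gains one unit towards each node of $B$, loses at most one towards each other node of $A$, and loses nothing elsewhere. Thus $U(a)$ rises.

In the min-flowNCG, the cuts that lose a unit split $A$ and had value above $t$, so $\lambda(G)$ does not drop. If it stays $t$, the number of well-connected nodes of $a$ rises from at most $|A|-1$ to at least $|B|$.

(b) Each side of a global minimum cut contains a minimal nonempty set of value $t$, and this set is extreme. By (a), one of the two is a singleton. So $t$ is the minimum degree, and $t\ge k$.

It remains to exclude $t=k=1$. In that case $G$ is a directed cycle with trees attached, and some node $z$ off the cycle is adjacent to a cycle node $w$. For the cycle edge $(a,w)$ we have $\lambda(a,w)=2$ and $\lambda(a,z)=1$. But every $a$-$w$ cut containing $z$ has value at least $3$, contradicting Lemma 3. ∎

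Now fix a $j$-class $C\ne V$. For $x\notin C$ and $h\in C$, a minimum $x$-$h$ cut has value below $j$ and is therefore disjoint from $C$. So neither $\rho(x):=\lambda(x,h)$ nor the largest such cut $Y_x$ depends on $h$. If $x$ owns an edge entering $C$, then by Lemma 3 the set $Y_x$ contains every $z$ with $\lambda(x,z)<\rho(x)$. In particular, it contains every $z$ with $\rho(z)<\rho(x)$.

**Lemma 5.** *For any two edges $(a,w),(b,w')$ entering $C$, there is a set $Q$ with $a,b\in Q$, $w,w'\notin Q$ and $d(Q)\le\max\{\rho(a),\rho(b)\}+1$.*

*Proof.* If $a=b$, take $Y_a$. Otherwise replace the two edges by one edge between $a$ and $b$. By Lemma 2 this is unsafe for one of the two agents, say $a$. So some $a$-$u$ cut $P$ drops below $\lambda(a,u)$. By (4), it loses at least $1+d(P\cup Y_a)-\rho(a)$ units.

If $P$ separates $w$ from $w'$, it loses at most one unit. But then $P\cup Y_a$ splits $C$ and has value above $\rho(a)$, a contradiction. So $P$ does not separate $w$ from $w'$. It can then lose only if $b\in P$ and $w,w'\notin P$, in which case it loses two units. Take $Q=P\cup Y_a$. ∎

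**Theorem 6.** *Let $j\ge2k+1$, and let $C$ be a $j$-class whose nodes all have degree at least $j$. Then $d(C)\le\rho(a)+1$ for some $a\notin C$. If $j=2k+1$, then $d(C)\le2k$.*

*Proof.* We have $\sigma(C)\ge|C|(j-2k)\ge1$, so some edge enters $C$. Among the owners of entering edges, let $a$ maximize $\rho$, and put $\theta=\rho(a)\le j-1$.

**Case 1: $\theta\le j-2$.** It suffices to show $d(C)\le\theta+1$, so suppose $d(C)\ge\theta+2$. Contract $C$ to a node $s$. As $\theta\ge t\ge2$, Frank's theorem gives $\lfloor d(C)/2\rfloor$ disjoint splittable pairs at $s$.

Suppose a pair consists of an entering edge owned by $b$ and an edge whose end outside $C$ is $u$. We claim that

$$d(Q)\ge\rho(b)+2\quad\text{whenever }\{b,u\}\subseteq Q\subseteq V\setminus C.\tag{5}$$

By (1) we may assume $Y_b\subseteq Q$. For $Q=V\setminus C$ the claim follows from $d(C)\ge\theta+2$. Otherwise take $x\notin Q\cup C$. Then $\lambda(b,x)\ge\rho(b)$ by Lemma 3. This bound survives the contraction and the splitting-off, while the splitting-off lowers $d(Q)$ by two. This proves (5).

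No pair consists of two entering edges. Indeed, the set from Lemma 5 would have value below $j$, would thus be disjoint from $C$, and would violate (5). At most one edge at $s$ is unpaired, so $\sigma(C)\le1$. It follows that $C=\{h\}$, that $d(h)=j=2k+1$, and that the pairs have the form $(b_i,h),(h,u_i)$ for $i=1,\dots,k$.

We claim that for some $i$, no minimum $x$-$h$ cut, for any $x$, contains both $b_i$ and $u_i$. Suppose instead that for each $i$ there is a minimum $x_i$-$h$ cut $Q_i\supseteq\{b_i,u_i\}$. Let $x^*$ maximize $\rho$. Splitting off pair $i$ lowers $d(Q_i)$ below $\rho(x_i)$. If $x^*\notin Q_i$, this contradicts splittability, because $\lambda(x_i,x^*)\ge\rho(x_i)$. So every $Q_i$ is a minimum $x^*$-$h$ cut, and so is their union $Q$. Now $2k\le d(Q,\{h\})\le d(Q)=\rho(x^*)\le2k$. This gives $d(Q\cup\{h\})=1$, contradicting $t\ge2$.

Fix such an $i$ and write $b=b_i$, $u=u_i$. Applying (5) to $Y_b$ shows $b\ne u$. Let $b$ redirect $(b,h)$ to $u$, and let $h$ delete $(h,u)$. Only the cuts separating $\{b,u\}$ from $h$ change, and by (5) they keep a value of at least $\rho(b)$. If $\rho(b)\ge\tau$, this contradicts Lemma 2.

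Otherwise let $h$ also buy $(h,b)$. In total, the cuts separating $\{b,u\}$ from $h$ lose one unit, those separating $b$ from $\{u,h\}$ gain one, and no others change. This is safe for $h$ by the choice of $i$, and safe for $b$ by (4) and (5). By (5) it raises $\lambda(b,h)$. Both agents gain, a contradiction.

**Case 2: $\theta=j-1$.** The set $L=\{x\notin C:\rho(x)<\theta\}$ is nonempty, since $t<\theta$. Call the sets $Y_x$ with $\rho(x)=\theta$ *blocks*. If $x'\in Y_x$ and $\rho(x')=\rho(x)$, then $Y_{x'}=Y_x$ by maximality. So every node with $\rho=\theta$ lies in exactly one block. For distinct blocks $Y,Y'$, both differences have value at least $\theta$, and (2) gives

$$d(Y\setminus Y')=\theta,\qquad d(Y\cap Y',C)=0.\tag{6}$$

As $L\subseteq Y_a$, the block $Y_a$ and the sets $Y\setminus Y_a$ for the other blocks partition $V\setminus C$ into sets of value $\theta$. If $j=2k+1$, then $\theta$ is even, and hence so are $d(C)$ and $\sigma(C)$. Thus $\sigma(C)\ge2$ for every $j$, and it again suffices to prove $d(C)\le\theta+1$.

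*Claim: there is a set $X\supseteq L$ with $d(X)\le\theta+1$ that contains the owner, but not the head, of every edge entering $C$.*

Call a block *active* if it equals $Y_b$ for an owner $b\notin L$ of an entering edge. Each active block contains $L$, and together they contain all owners of entering edges. Three active blocks would give $3\theta\ge t+3\theta$ in (3). If there is only one, take it as $X$.

So let $Y,Y'$ be the two active blocks. By (6), each entering edge has its owner in exactly one of them. For entering edges $e$ from $Y$ and $f$ from $Y'$, Lemma 5 gives a set $Q_{e,f}$ of value at most $\theta+1$ containing both owners and neither head. By (1), adding $Y$ and then $Y'$ does not increase its value, so assume $Q_{e,f}\supseteq Y\cup Y'$.

Every superset of $Y\cup Y'$ that misses a node of $C$ has value at least $\theta+1$: it either splits $C$, or avoids $C$ and properly contains a block. By (1), if two such sets have value $\theta+1$ and miss a common node of $C$, then their intersection has value $\theta+1$ too. Apply this first to $Q_e=\bigcap_fQ_{e,f}$, where all sets miss the head of $e$. Then apply it to $X=\bigcap_eQ_e$, where all sets miss the head of every $f$. This proves the claim.

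Suppose that $C'=X\cap C$ is nonempty. Then $C'$ splits $C$ and $\sigma(C')>0$, so more than $j/2$ edges enter $C'$. They all come from $C\setminus X$. These edges and the edges entering $C$ all count towards $d(X)\le j$. Hence $\mathrm{in}(C)<j/2$ and $d(C)<2\,\mathrm{in}(C)<j$, as required.

Finally, suppose that $X\cap C=\emptyset$. Then

$$d(X\cup C)\le d(X)+d(C)-2\,\mathrm{in}(C)=d(X)-\sigma(C)<\theta.$$

Any node outside $X\cup C$ would have $\rho=\theta$, so there is none. Hence $d(C)=d(X)\le\theta+1$. ∎

**Corollary 7.** *Some node has degree above $2k$. The $(2k+1)$-class of every such node is an extreme set with at least two nodes and value at most $2k$.*

*Proof.* The average degree is $2k$ and the minimum degree is $t<2k$, so such a node exists. Theorem 6 applies to its class $C$ and gives $d(C)\le2k$. Hence $|C|\ge2$, and every nonempty proper subset of $C$ has value at least $2k+1$. ∎

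## 4 Price of Stability

**Theorem 8.** *In both games, every optimal network is 2-super-strong and is a $q$-SE for all $q$. Hence $\mathrm{PoS}_q=1$.*

*Proof.* By Theorem 1, every agent in an optimal network has the highest utility that it can have in any network. ∎

## 5 Price of Anarchy

### 5.1 PoA of the Min-FlowNCG

**Theorem 9.** *In the min-flowNCG, the 2-SE, the 2-super-strong networks and the optimal networks coincide. Hence $\mathrm{PoA}_q=1$ for all $q\ge2$.*

*Proof.* By Theorem 8, it suffices to rule out a 2-SE with $t<2k$. The class from Corollary 7 spans an edge $(a,w)$, and $\lambda(a,w)\ge2k+1>\tau$. Deleting this edge is safe for $a$, which contradicts Lemma 2. ∎

### 5.2 PoA of the Avg-FlowNCG

We begin with a non-optimal network that withstands coalitions of linear size.

**Theorem 10.** *For $n\ge8$ and $k=n-1$, the avg-flowNCG has a network of social utility $2k-1$ that is a $q$-SE for all $q<k/3$. Hence $\mathrm{PoA}_q\ge1+\frac1{2n-3}$ for these parameters.*

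*Proof.* Let $V=\{z,h_1,\dots,h_k\}$, $p=\lfloor k/2\rfloor$ and $h_{k+1}=h_1$.

- Agent $h_i$ buys $k-\min\{i,p\}$ edges to $h_{i+1}$ and $\min\{i-1,p\}$ edges to $h_{i-1}$. If $i\le p$, it also buys one *chord* to $h_{i+k-p}$.
- Agent $z$ buys $p$ edges to each of $h_1$ and $h_k$. If $k$ is odd, it also buys one chord to $h_{p+1}$.

Every agent buys $k$ edges, with at most three distinct heads. The $h_i$ form a ring with $k$ edge-disjoint paths between consecutive nodes, where $p$ of the paths between $h_k$ and $h_1$ pass through $z$. Each $h_i$ lies on exactly one chord, so $d(h_i)=2k+1$.

Let $X\not\ni z$ split $\{h_1,\dots,h_k\}$. The ring gives $d(X)\ge2k$. Equality would require $X$ to be an arc that no chord leaves and that does not contain both $h_1$ and $h_k$. For odd $k$, such an arc contains both ends of a chord and hence $h_{p+1}$, whose chord leaves it. For even $k$, the arc would be invariant under a half-turn of the ring, which is impossible.

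Therefore $\lambda(h_i,h_l)=2k+1$ for $i\ne l$, and $\lambda(h_i,z)=k$. The social utility is

$$\frac{\binom k2(2k+1)+k^2}{\binom{k+1}2}=2k-1.$$

Agent $z$ cannot gain alone, since its degree stays at most $k$. Each $h_i$ has $U(h_i)=2k(n-1)-1$. By Theorem 1, it gains only if afterwards every node is the head of exactly $k$ edges. At present each of $h_1,\dots,h_k$ is the head of $k+1$ edges. So the coalition must own an edge to each of them, and it has at least $k/3$ members. ∎

For the upper bound, let $G$ be a non-optimal 2-SE of the avg-flowNCG, and let $H$ be the set of nodes of degree above $2k$. By Corollary 7 and Lemma 4(a), $H$ is a single $(2k+1)$-class. It is extreme, and $|H|\ge2$. As the degrees sum to $2nk$,

$$\sum_{z\notin H}(2k-d(z))=\sigma(H)\le d(H)\le2k.\tag{7}$$

Thus $G$ is almost regular. We still have to show that one node of low degree cannot be a bottleneck for many others. For this we find an agent who can spare an edge at a small cost.

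Let $m\ge2k+1$ be the largest flow in $G$, and let $T\subseteq H$ be an $m$-class with at least two nodes. From now on $\rho$ and $Y_x$ refer to $T$. Theorem 6 gives a node $a\notin T$ with $d(T)\le\rho(a)+1\le m$.

**Lemma 11.** *For every $z\notin T$ there is an edge $(x,y)$ inside $T$ such that redirecting it to $z$ lowers $\lambda(x,u)$ for at most two nodes $u$, each by one unit. For $z=a$, there is such an edge with at most one affected node.*

*Proof.* Call a set $W$ *tight* if it splits $T$ and $d(W)=m$. Its *trace* is $W\cap T$. Put $R=V\setminus T$. Every subset of $R$ containing $a$ has value at least $\rho(a)\ge d(R)-1$. This yields two facts about tight sets $W,W'$ that avoid $a$.

(i) We have $d(W\cap T)\le m+1$, by (2) applied to $W$ and $R$.

(ii) If the traces of $W$ and $W'$ are incomparable, then $W\cap W'\subseteq T$. Indeed, (3) applied to $W,W',R$ gives $d(W\cap W'\cap R)\le1<t$.

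For an edge $e=(x,y)$ inside $T$, let $W_e$ be the union of all tight sets that contain $y$ and avoid $x$ and $z$. These sets are minimum $y$-$x$ cuts, so $W_e$ is tight or empty. Redirecting $e$ to $z$ lowers only the cuts separating $y$ from $\{x,z\}$, each by one. They have value at least $m$. So $\lambda(x,u)$ can drop only for $u\in W_e\cap T$.

We first find an edge $e$ with $a\notin W_e$. By (ii), the traces of the tight sets that contain $z$ and avoid $a$ form a chain. So some $x\in T$ lies in none of these sets. The set $T$ spans at least $m(|T|-1)/2>k(|T|-1)$ edges, so $x$ owns an edge $e$ inside $T$. If $a\in W_e$, then $V\setminus W_e$ would be a tight set containing $x$ and $z$ but not $a$. Hence $a\notin W_e$.

Among all edges $e=(x,y)$ inside $T$ with $a\notin W_e$, choose one for which $A=W_e\cap T$ is smallest. If $|A|\le1$ we are done, so assume $|A|\ge2$.

Every edge $f=(v,w)$ inside $A$ satisfies $x\in W_f$. Otherwise $W_f$ is empty or, like $W_e$, a minimum $w$-$x$ cut. Then $W_e\cup W_f$ is tight, so $W_f\subseteq W_e\setminus\{v\}$, contradicting the choice of $e$.

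The sets $A\setminus W_f$, for edges $f$ inside $A$, form a chain. To see this, suppose that those of $f$ and $g$ are incomparable, and apply (3) to the complements of $W_e,W_f,W_g$. Their common intersection contains $z$. Each of them contains a node of $T$ lying in neither of the others; for the first, this node is $x$. We obtain $3m\ge t+3m$, a contradiction.

Consequently, some node of $A$ owns no edge inside $A$. This is clear if $A$ spans no edge. Otherwise take the head $w$ of an edge $f$ with $A\setminus W_f$ largest. If $w$ owned an edge $g$ inside $A$, then $w\in A\setminus W_g\subseteq A\setminus W_f$, although $w\in W_f$.

So $A$ spans at most $k(|A|-1)$ edges, and (i) gives

$$\sum_{v\in A}d(v)\le2k(|A|-1)+m+1.$$

All these degrees are at least $m\ge2k+1$. This forces $|A|=2$, with both degrees equal to $2k+1$ and with $k$ edges inside $A$. The first statement follows.

Now let $z=a$, and let $f=(v,w)$ be an edge inside $A$. The sets $W_e,W_f$ avoid $a$, and their traces are incomparable because of $v$ and $x$. By (ii), $W_e\cap W_f=\{w\}$. Both differences split $T$, so (2) gives $d(W_e\setminus\{w\})=m=d(W_e)$. Then $d(w)$ is even, a contradiction. Hence $|A|\le1$ in this case. ∎

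**Theorem 12.** *Every 2-SE of the avg-flowNCG has social utility at least $2k(1-4/n)$. Hence $\mathrm{PoA}_q\le1+\frac4{n-4}$ for $q\ge2$ and $n\ge5$.*

*Proof.* We may assume that $G$ is not optimal, and we keep the notation above. Put $\varepsilon(u)=\max\{0,2k-\rho(u)\}$ for $u\notin T$, and $\varepsilon(u)=0$ for $u\in T$.

Let $\varepsilon(u)>0$, and let $S_u$ be the smallest minimum cut containing $u$ and avoiding $T$. Its value is below $2k$, so it is disjoint from $H$. A minimal nonempty subset of $S_u$ of value at most $\rho(u)$ is extreme. By Lemma 4(a), it is a singleton $\{z\}$. We charge $u$ to $z$ and note that $\varepsilon(u)\le2k-d(z)$.

No node $z$ is charged three times. To see this, redirect the edge $(x,y)$ of Lemma 11 to $z$, and let $u$ be charged to $z$. A $u$-$x$ cut containing $y$ splits $T$, so its new value is at least $m-1>\rho(u)$. A $u$-$x$ cut avoiding $y$ loses nothing. If it was a minimum cut, it contains $S_u\ni z$ and gains one unit. So $\lambda(x,u)$ rises for every $u$ charged to $z$. With three such nodes, $U(x)$ would rise.

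By (7), we get $\sum_u\varepsilon(u)\le4k$. Since $\lambda(u,v)\ge2k-\varepsilon(u)-\varepsilon(v)$ for all pairs, the average flow is at least $2k-8k/n$. ∎

The remaining loss depends on indifferent agents refusing to help.

**Theorem 13.** *In the avg-flowNCG, a network is 2-super-strong if and only if it is optimal.*

*Proof.* One direction is Theorem 8. For the other, let $G$ be 2-super-strong, and hence a 2-SE, but not optimal. Redirect to $a$ the edge $(x,y)$ given by Lemma 11 for $z=a$.

An $a$-$x$ cut avoiding $y$ gains one unit, and one containing $y$ keeps a value of at least $m>\rho(a)$. So $\lambda(x,a)$ rises. By Lemma 11, $U(x)$ does not drop.

A set $Q\ni a$ loses a unit only if it contains $x$ but not $y$. Then $Q\cup Y_a$ splits $T$, so the move is safe for $a$ by (4). In the coalition $\{x,a\}$, agent $a$ gains and $x$ does not lose, a contradiction. ∎

## 6 Conclusion

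Coalitions of two remove all inefficiency in the min-flowNCG. In the avg-flowNCG, the worst case of $\mathrm{PoA}_q$ over all budgets is $1+\Theta(1/n)$ for every $2\le q<(n-1)/3$. In this sense, pairs are as effective as coalitions of almost a third of all agents.

Our lower bound uses $k=n-1$. We have not determined whether non-optimal 2-SE of the avg-flowNCG exist when $k$ is much smaller than $n$. It also remains open whether an optimal network of the min-flowNCG can always be reached by a sequence of improving moves of at most two agents.
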